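# Sharp Nonparametric Attribution of an Occurred Outcome to Interactive Causes with Any Number of Exposures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a disease occurs in a person with several exposures, attribution asks which combination of them produced it. For two binary exposures, Luo et al. (2026a) obtain the posterior probabilities of the possible answers by assuming that a secondary outcome is normal within each latent class. We determine what the data reveal without a distributional model, for any number of exposures. We assume no confounding, monotone effects along a known partial order, and that removing exposures would not have worsened the patient's secondary outcome. For every latent class, we find the exact identified set of its posterior probability as a function of the secondary outcome. The set is described by explicit inequalities involving maximum spanning trees. It follows that the conditions of VanderWeele and Richardson (2012) for sufficient cause interactions are complete at every order: when they fail, the risks are compatible with no interaction. It also follows that a secondary outcome can detect interactions that all of these conditions miss. In the synthetic smoking and asbestos example of Luo et al., the lower bound on the probability of synergy rises from 66.7% to at least 70.4%, against a true value of 71.0%.

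## 1 Introduction

An experiment measures how exposures change the risk of a disease. A court or a clinician often faces the reverse question of why one patient became ill (Dawid, 2000; Pearl, 2000). With several exposures, the answer depends on the patient's latent class, which lists the outcome under every combination of exposures. A worker who smoked and handled asbestos belongs to the synergistic class if he developed lung cancer but would have escaped it had either exposure been absent.

For two exposures with monotone effects, the sharp bounds on the six class probabilities are classical (Miettinen, 1982; Darroch and Borkent, 1994), and Luo et al. (2026b) use them to apportion responsibility. For more exposures, VanderWeele and Robins (2008) and VanderWeele and Richardson (2012) give contrasts of risks whose positivity implies an interaction. Ramsahai (2013) obtains further conditions by polytope methods, and Zaidi and VanderWeele (2022) treat ordinal outcomes. More recent work bounds joint probabilities of potential outcomes without monotonicity (Shu and Li, 2026) and with it (Hashimoto et al., 2026; Côté and Wang, 2026). Koch and Imai (2026) characterize the support restrictions that give point identification. Direct enumeration soon becomes impractical, since six binary exposures already have 7,828,354 monotone classes.

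Mealli and Pacini (2013) used secondary outcomes to narrow bounds under noncompliance. Luo et al. (2026a) brought them to interactive attribution, both as a source of identification and as evidence about the patient. Their argument rests on a Gaussian mixture model, and they leave open nonparametric partial identification and the case of more than two exposures.

In this paper, we treat these two problems together. We replace normality by an ordering. For example, if the worker would have developed cancer from smoking alone, then it would have come no earlier than it did under both exposures.

The paper makes two contributions. First, Theorem 1 gives the exact identified set for the posterior probability of any class, as a function of the secondary outcome. It covers any finite set of exposure levels, any pattern of monotonicity among them, and any distribution of the secondary outcome. Second, Theorem 2 proves that the conditions of VanderWeele and Richardson (2012) are necessary as well as sufficient for the risks to imply an interaction. Theorem 3 gives the stronger conditions that replace them when a secondary outcome is available. We know of no earlier versions of these results for a general number of exposures.

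The validity of our lower bounds comes from the tree inequality of Hunter (1976) and Worsley (1982). Its optimality for information on single events and pairs is studied by Maurer (1983) and Boros et al. (2014). Our task is to attain the bounds while reproducing the data at every exposure level. The construction uses a theorem of Strassen (1965) and a randomized form of the matching argument of Mendelsohn and Dulmage (1958).

Section 2 sets out the notation and assumptions. Section 3 states the results, Section 4 applies them to smoking and asbestos, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 Notation and Definitions

Let the exposure $A$ take values in a finite set $\mathcal A$, each with positive probability. The leading case is $\mathcal A=\{0,1\}^K$ for $K$ binary exposures. Let $Y$ be a binary outcome and $W$ a real secondary outcome, with larger values being worse. Only the order of its values matters, so we take $W>0$. The potential outcomes are $(Y_a,W_a)$, and $(Y,W)=(Y_A,W_A)$. All statements may be read conditionally on baseline covariates.

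The latent class is $G=(Y_a:a\in\mathcal A)$, and $\pi_g=\operatorname{pr}(G=g)$. Fix the level $o\in\mathcal A$ received by the patient whose outcome is to be explained.

**Assumption 1 (Monotonicity).** For a known partial order $\preceq$ on $\mathcal A$, $Y_a\le Y_b$ whenever $a\preceq b$.

The coordinatewise order says that no exposure is ever protective. Other choices allow ordinal doses, monotonicity in only some exposures, or no monotonicity at all.

**Assumption 2 (No confounding).** $A$ is independent of $\{(Y_a,W_a):a\in\mathcal A\}$.

**Assumption 3 (Ordered secondary outcome).** If $a\preceq o$ and $Y_a=1$, then $W_a\le W_o$.

Assumption 3 allows the exposures to affect $W$ by any amount. It places no restriction on people without the disease, so $W$ may measure tumour stage or earliness of onset.

For real $w$, the observed distribution determines
$$
\begin{gathered}
\delta_a=\operatorname{pr}(Y=1\mid A=a),\\
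F_a(w)=\operatorname{pr}(Y=1,W\le w\mid A=a),\qquad S_a(w)=\delta_a-F_a(w).
\end{gathered}
$$
Put $V=Y_oW_o$. Its law $\nu$ is the observed law of $YW$ given $A=o$. Our target is the measure
$$
\lambda_g(I)=\operatorname{pr}(G=g,\ V\in I).
$$
It determines $\pi_g=\lambda_g(\mathbb R)$ and the posterior probabilities of Luo et al. (2026a). For the evidence $\mathcal O=(A=o,Y=1)$ and the extended evidence $\tilde{\mathcal O}=(\mathcal O,W=w)$, these are
$$
\pi_g(\mathcal O)=\frac{\lambda_g(0,\infty)}{\delta_o},\qquad \pi_g(\tilde{\mathcal O})=\frac{d\lambda_g}{d\nu}(w).
$$

Call a population *compatible* if it satisfies the assumptions and reproduces the observed distribution. We suppose throughout that one exists. Call a measure $\lambda$ *attainable* if $\lambda=\lambda_g$ in some compatible population. The identified set consists of the attainable measures.

## 3 Identification of Posterior Probabilities

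### 3.1 The identified set for an arbitrary class

Fix a class $g$ allowed by Assumption 1, and write $\mathcal D=\{a:g_a=0\}$ and $\mathcal U=\{a:g_a=1\}$. Let $m_1,\dots,m_k$ be the maximal elements of $\mathcal D$, and let $n_1,\dots,n_{k'}$ be the minimal elements of $\mathcal U$. A person lies outside the class exactly when some $Y_{m_i}=1$ or some $Y_{n_i}=0$.

Each of these two possibilities is controlled by a tree. Given numbers $d_i,e_{ij},r_i$ with $e_{ij}=e_{ji}$, consider the complete graph on the indices $i$ together with a root $0$. Give edge $ij$ the weight $e_{ij}$ and edge $0i$ the weight $r_i$, and set
$$
\tau(d,e,r)=\sum_i d_i-\text{(maximum weight of a spanning tree)}. \tag{1}
$$
Define $H^+(t)$ and $H^-(s)$ by (1) with the weights in Table 1. Empty maxima and suprema are zero, and $\tau=0$ if there are no indices.

**Table 1.** The weights defining $H^+(t)$ and $H^-(s)$.

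| | $d_i$ | $e_{ij}$ | $r_i$ |
|---|---|---|---|
| $H^+(t)$ | $\delta_{m_i}$ | $\max\{\delta_a:a\preceq m_i,\ a\preceq m_j\}$ | $r_i^+(t)=\max\{S_a(t):a\preceq m_i,\ a\preceq o\}$ |
| $H^-(s)$ | $1-\delta_{n_i}$ | $\max\{1-\delta_b:b\succeq n_i,\ b\succeq n_j\}$ | $r_i^-(s)=\sup\{\nu(-\infty,w]-F_b(w):w\le s,\ n_i\preceq b\preceq o\}$ |

For the upper bounds, let $u_g$ be the smallest of the numbers $1-\delta_a$ for $a\in\mathcal D$, $\delta_b$ for $b\in\mathcal U$, and $\delta_b-\delta_a$ for such pairs with $a\preceq b$. Also let
$$
P(w)=\min_{b\in\mathcal U,\ b\preceq o}F_b(w),\qquad Q(w)=\nu(w,\infty)-\max_{a\in\mathcal D,\ a\preceq o}S_a(w),
$$
with $P(w)=\nu(-\infty,w]$ if there is no such $b$.

**Theorem 1.** *Under Assumptions 1–3, a measure $\lambda$ with $0\le\lambda\le\nu$ is attainable if and only if*
$$
\lambda(\mathbb R)\le u_g, \tag{2}
$$
$$
\lambda(-\infty,w]\le P(w),\qquad \lambda(w,\infty)\le Q(w)\qquad\text{for all } w, \tag{3}
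$$
$$
\lambda(s,t]\ge \nu(s,t]-H^+(t)-H^-(s)\qquad\text{for all } s<t. \tag{4}
$$
*More generally, suppose that $0\le\lambda_0\le\lambda_1\le\nu$, that $\lambda_0$ satisfies (2) and (3), and that $\lambda_1$ satisfies (4). Then some attainable $\lambda$ satisfies $\lambda_0\le\lambda\le\lambda_1$.*

Theorem 1 decides whether a whole curve $w\mapsto\pi_g(\tilde{\mathcal O})$ is consistent with the data. For given $s$ and $t$, the calculation needs two spanning trees and no list of the other classes. The last assertion allows the upper and lower constraints to be optimized separately, which gives closed-form bounds.

**Corollary 1.** *Under Assumptions 1–3, for every Borel set $I$, the identified set of $\lambda_g(I)$ is $[L_g(I),U_g(I)]$, where*
$$
L_g(I)=\max\Big[0,\ \sup_{s<t}\big\{\nu(I\cap(s,t])-H^+(t)-H^-(s)\big\}\Big],
$$
$$
U_g(I)=\min\Big[u_g,\ \inf_{s\le t}\big\{P(s)+\nu(I\cap(s,t])+Q(t)\big\}\Big].
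$$

For $I\subset(0,\infty)$ with $\nu(I)>0$, division by $\nu(I)$ gives the sharp bounds on $\operatorname{pr}(G=g\mid\mathcal O,W\in I)$.

The bounds are also stable. Suppose the empirical distribution function of $YW$ is uniformly within $\epsilon$ of the truth at every exposure level. Counting terms shows that, for every interval $I$, the plug-in estimates of $L_g(I)$ and $U_g(I)$ have errors at most $(2+2k+4k')\epsilon$ and $6\epsilon$. With at least $n$ independent observations per level, Massart's (1990) inequality allows $\epsilon=\{\log(2|\mathcal A|/\alpha)/(2n)\}^{1/2}$ with probability at least $1-\alpha$. This gives confidence bounds that hold for all classes and intervals at once, with no separation between the classes.

### 3.2 Identification without a secondary outcome

Let $\tau^+$ and $\tau^-$ denote $H^+$ and $H^-$ with all root weights set to zero. Equivalently, the root is deleted.

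**Corollary 2.** *Under Assumptions 1 and 2 alone, whether or not $W$ is observed, the identified set of $\pi_g$ is*
$$
\big[\max(0,\ 1-\tau^+-\tau^-),\ u_g\big].
$$

For two monotone exposures these are Miettinen's bounds, and without monotonicity they are the Fréchet bounds.

We next turn to sufficient cause interaction. Let $\mathcal A=\{0,1\}^K$, let $B$ be a nonempty set of exposures, and suppose that those in $B_+\subseteq B$ have monotone effects. Thus $a\preceq b$ means that $a\le b$ and that the two differ only in $B_+$. For a level $b$ at which all exposures in $B$ are present, write $b-i$ and $b-ij$ for the levels with the indicated exposures removed. Define
$$
\begin{gathered}
\mathcal I_b=\{Y_b=1,\ Y_{b-i}=0\text{ for all }i\in B\},\\
\Delta_b=\delta_b-\sum_{i\in B}\delta_{b-i}+\max_T\sum_{ij\in T}\delta_{b-ij},
\end{gathered}
$$
where $T$ ranges over the spanning trees on $B_+$. VanderWeele and Richardson (2012) show that $B$ has a sufficient cause interaction, which they call irreducibility, exactly when some individual lies in some $\mathcal I_b$. They also show that $\Delta_b>0$ implies this. The next theorem supplies the converse.

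**Theorem 2.** *Under Assumptions 1 and 2 with this order, every compatible population has $\operatorname{pr}(\mathcal I_b)\ge\max(0,\Delta_b)$. One compatible population attains equality for all $b$ simultaneously. Hence the data imply a sufficient cause interaction for $B$ if and only if $\Delta_b>0$ for some $b$.*

In particular, risks at levels where three or more exposures of $B$ are absent carry no further information about this lower bound.

### 3.3 Identification of synergy with a secondary outcome

Now give $\{0,1\}^K$ the coordinatewise order and take $o=\mathbf 1=(1,\dots,1)$. Let $g$ be the synergistic class, for which $\mathcal U=\{\mathbf 1\}$. Then $m_i=\mathbf 1-i$ and $e_{ij}=\delta_{\mathbf 1-ij}$ in the first row of Table 1.

**Theorem 3.** *Under Assumptions 1–3, a measurable function $\theta:(0,\infty)\to[0,1]$ is the posterior probability of synergy, $\theta(w)=\pi_g(\tilde{\mathcal O})$, in some compatible population if and only if, for all $w\ge0$,*
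$$
\int_{(0,w]}\theta\,d\nu\ge F_{\mathbf 1}(w)-H^+(w),\qquad \int_{(w,\infty)}\theta\,d\nu\le S_{\mathbf 1}(w)-\max_{a\ne\mathbf 1}S_a(w). \tag{5}
$$
*The set is the same under the stronger assumption that $W_a\le W_b$ whenever $a\preceq b$ and $Y_a=1$.*

*For $K=2$, the sharp upper bound on $\pi_g$ is $\delta_{11}-\max(\delta_{10},\delta_{01})$, and the sharp lower bound is*
$$
\max\Big[\delta_{11}-\delta_{10}-\delta_{01}+\delta_{00},\ \ \sup_{w\ge0}\{F_{11}(w)-F_{10}(w)-F_{01}(w)\}\Big]. \tag{6}
$$

The first term in (6) is the usual additive interaction. The second detects synergy when joint exposure produces more mild cases than the two single exposures together. With more exposures, the best tree can combine both kinds of evidence.

**Example 1.** Take $K=3$, with $W=1$ for mild disease and $W=2$ for severe disease. The risks, in percent, are as follows.

| Level | 111 | 011 | 101 | 110 | 001 | others |
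|---|---|---|---|---|---|---|
| Mild | 5 | 3 | 3 | 0 | 4 | 0 |
| Severe | 5 | 2 | 2 | 5 | 0 | 0 |

Here $\Delta_{111}=10-15+4=-1$, so by Theorem 2 the overall risks cannot establish synergy. The contrast of mild cases, $5-3-3-0$, is also negative. However, at $w=1$ the tree with edges $\{1,2\}$, $\{0,1\}$ and $\{0,3\}$ has the maximum weight $4+2+5=11$. Thus $H^+(1)=4$, and at least one fifth of the mild cases with all three exposures are synergistic.

## 4 Analysis of Interactive Causes in Lung Cancer

Luo et al. (2026a) study lung cancer risks of 0.12% with neither exposure, 0.67% with asbestos alone, 0.95% with smoking alone and 4.51% with both. For a patient with both exposures, these risks place the probability of synergy between 66.7% and 78.9%.

They then generate a synthetic body weight whose law within each class is the same at every exposure level. Table 2 gives their population.

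**Table 2.** Classes of doubly exposed patients in the synthetic population.

| Class | Synergistic | Smoking | Asbestos | Parallel | Doomed |
|---|---|---|---|---|---|
| Share | 0.7101 | 0.1417 | 0.0784 | 0.0435 | 0.0263 |
| Weight (kg) | $N(70,3^2)$ | $N(68,6.5^2)$ | $N(65,6^2)$ | $N(58,2^2)$ | $N(55,5^2)$ |

Consider an analyst who sees the resulting observed distribution but knows nothing of its mixture form. The analyst assumes that a patient who would have had cancer with fewer exposures would then have weighed no less. This is Assumption 3 with $W$ equal to the reciprocal of weight. Evaluating the second term of (6) at 62 kg gives
$$
\pi_g(\mathcal O)\ge 0.7101\,\Phi(8/3)-0.0435\,\Phi(-2)-0.0263\,\Phi(-1.4)\approx 0.704,
$$
where $\Phi$ is the standard normal distribution function. The ordering thus closes more than 85% of the gap between the classical lower bound and the true value 0.710.

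Of the doubly exposed patients, 88.1% weigh at least 62 kg. Among them, the true probability of synergy is 80.3%. The risks alone guarantee only 62.2%, whereas (5) guarantees 79.9%. Since the weights are synthetic, these figures illustrate the method and are not new evidence about lung cancer.

## 5 Discussion

We have found exactly what an ordered secondary outcome reveals about each latent class. The answer is usually a set, and $\lambda_g(I)$ is point identified precisely when the bounds in Corollary 1 coincide. If a parametric model that respects Assumptions 1–3 gives a narrower answer, the extra precision comes from the model.

Three limits remain. First, we have proved sharpness under the ordering of $W$ at all pairs of levels only for the synergistic class. For other classes our bounds remain valid under that stronger assumption, but may be improvable. Second, we have not treated vector-valued secondary outcomes or unmeasured confounding.

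Third, Theorem 2 assumes no monotonicity for exposures outside $B$, and this restriction matters. Suppose that three exposures are monotone, that $\delta_{000}=0$ and $\delta_{110}=\delta_{111}=2p$, and that all other risks equal $p$. Then $Y_{100}=Y_{101}=Y_{001}=Y_{011}=Y_{010}$ almost surely. For $B=\{1,2\}$ this forces $\operatorname{pr}(\mathcal I_{110})=p$, although $\Delta_{110}=0$. The event $\mathcal I_{110}$ is now a union of classes, and we have no closed form for general unions.

## Supplementary Material

### S1 Preliminary lemmas

**Lemma 1.** *A joint law of $(G,V)$, with $G$ satisfying Assumption 1, arises from a compatible population if and only if $V\sim\nu$, $\operatorname{pr}(Y_a=1)=\delta_a$ for all $a$, and*
$$
\operatorname{pr}(Y_a=1,V>w)\ge S_a(w)\qquad (a\preceq o,\ w\in\mathbb R). \tag{S1}
$$
*Given these marginals, (S1) is equivalent to each of*
$$
\begin{aligned}
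\operatorname{pr}(Y_a=1,V\le w)&\le F_a(w),\\
\operatorname{pr}(Y_a=0,V>w)&\le \nu(w,\infty)-S_a(w),\\
\operatorname{pr}(Y_a=0,V\le w)&\ge \nu(-\infty,w]-F_a(w).
\end{aligned}\tag{S2}
$$

*Proof.* If $a\preceq o$ and $Y_a=1$, then $V=W_o\ge W_a$. This proves necessity.

Conversely, (S1) with $a=o$ and $w=0$ shows that $Y_o=\mathbb I(V>0)$ almost surely. Put $W_o=V$ when $Y_o=1$. For $a\prec o$ with $\delta_a>0$, (S1) says that the law of $V$ given $Y_a=1$ stochastically dominates the observed law of $W$ given $(A,Y)=(a,1)$. The quantile coupling therefore lets us draw $W_a\le V$ with the latter law on $\{Y_a=1\}$. In all other cases, draw $W_a$ from the observed law of $W$ given $A=a$ and $Y=Y_a$. Finally, draw $A$ independently. The equivalences follow by subtraction. $\square$

**Lemma 2.** *Suppose that $0\le e_{ij}\le\min(d_i,d_j)$ and $0\le r_i\le d_i\le1$.*

*(i) If events $E_0,E_1,\dots$ satisfy $\operatorname{pr}(E_i)=d_i$, $\operatorname{pr}(E_i\cap E_j)\ge e_{ij}$ and $\operatorname{pr}(E_i\cap E_0)\ge r_i$ for $i,j\ge1$, then $\operatorname{pr}\{(\bigcup_{i\ge1}E_i)\setminus E_0\}\le\tau(d,e,r)$.*

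*(ii) Let $\Gamma_c$ be the graph with vertices $\{i:d_i>c\}$ and edges $\{ij:e_{ij}>c\}$. Let $N(c)$ count its connected components $C$ with $\max_{i\in C}r_i\le c$. Then $\tau(d,e,r)=\int_0^1N(c)\,dc$.*

*Proof.* A nonempty set of $j$ vertices spans at most $j-1$ edges of a tree $T$. Hence
$$
\mathbb I\Big(\bigcup_{i\ge0}E_i\Big)\le\sum_{i\ge0}\mathbb I(E_i)-\sum_{ij\in T}\mathbb I(E_i\cap E_j),
$$
which is the Hunter–Worsley inequality. Taking expectations and subtracting $\operatorname{pr}(E_0)$ gives (i).

For (ii), add to $\Gamma_c$ the root and the edges $0i$ with $r_i>c$. The resulting graph has $N(c)+1$ components. A spanning tree of the complete graph therefore has at most $\#\{i:d_i>c\}-N(c)$ edges of weight above $c$. Kruskal's greedy tree attains this number for every $c$. Integrating over $c\in(0,1)$ gives (ii). $\square$

For the next lemma, let $\mu$ be a finite measure on a standard Borel space $\mathcal F=\mathcal F^+\sqcup\mathcal F^-$, and let $h:\mathcal F\to[-\infty,\infty]$ be measurable. Say that $x\in\mathcal F^+$ *accepts* a real value $v$ if $v\ge h(x)$, and that $x\in\mathcal F^-$ accepts $v$ if $v\le h(x)$.

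**Lemma 3.** *Let $\zeta$ be a finite measure on $\mathbb R$ and let $\epsilon\ge0$. Suppose that, for all $s<t$,*
$$
\zeta(s,t]\le\mu(\mathcal F^+\cap\{h\le t\})+\mu(\mathcal F^-\cap\{h>s\})+\epsilon .
$$
*Then there is a measure on the accepted pairs $(v,x)$ whose marginals are at most $\zeta$ and $\mu$, and whose mass is at least $\zeta(\mathbb R)-\epsilon$.*

*Proof.* We use Theorem 11 of Strassen (1965), combined with inner regularity. It says that finite measures $\zeta,\rho$ of equal mass on Polish spaces have a coupling supported on a closed relation $R$ if $\zeta(I)\le\rho\{R(I)\}$ for every compact $I$. Here $R(I)$ is the set of points related to some point of $I$.

Let $\rho$ be the image of $\mu$ under $h$ on two copies of $[-\infty,\infty]$, one for each sign. Add an isolated point of mass $\epsilon$ that accepts every value. Acceptance is a closed relation. If $I$ is compact with minimum $s_0$ and maximum $t_0$, take $t=t_0$ and let $s\uparrow s_0$ in the hypothesis. This gives $\zeta(I)\le\rho\{R(I)\}$.

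In particular, $\rho$ has at least the mass of $\zeta$. Equalize the masses by adding to $\mathbb R$ an isolated point related to everything, and apply Strassen's theorem. Discard the pairs involving either added point. Then lift the result to $\mathcal F$ by the conditional law of $\mu$ given the sign and $h$. $\square$

### S2 The proof of Theorem 1

**Necessity.** If $G=g$, then $Y_a=0$ on $\mathcal D$ and $Y_b=1$ on $\mathcal U$. For $a\preceq b$ we have $\operatorname{pr}(Y_a=0,Y_b=1)=\delta_b-\delta_a$. This gives (2), and the first two lines of (S2) give (3).

Apply Lemma 2(i) with $E_i=\{Y_{m_i}=1\}$ and $E_0=\{V>t\}$. Its hypotheses follow from Assumption 1 and (S1), so
$$
\operatorname{pr}(V\le t,\ Y_{m_i}=1\text{ for some }i)\le H^+(t).
$$
Next take $E_i=\{Y_{n_i}=0\}$ and $E_0=\{V\le s\}$. If $w\le s$ and $n_i\preceq b\preceq o$, then $\{Y_b=0,V\le w\}\subset E_i\cap E_0$. The last line of (S2) gives $r_i^-(s)\le\operatorname{pr}(E_i\cap E_0)\le1-\delta_{n_i}$. Hence
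$$
\operatorname{pr}(V>s,\ Y_{n_i}=0\text{ for some }i)\le H^-(s).
$$
These two events cover $\{G\ne g,\ s<V\le t\}$, which proves (4).

**Sufficiency.** It is enough to prove the last assertion of the theorem, since we may take $\lambda_0=\lambda_1$. We divide the departures from $g$ that the risks require into pieces, called fragments. We then distribute the fragments so that the required individuals each hold at least one.

*Step 1: the fragments.* Let $\Gamma_c^+$ and $\Gamma_c^-$ be the graphs of Lemma 2(ii) for the two rows of Table 1. A *positive fragment* is a pair $x=(c,C)$, where $c\in(0,1)$ and $C$ is a component of $\Gamma_c^+$. We call $c$ its rank. It contains the levels
$$
\{a\in\mathcal D:\ \delta_a>c,\ a\preceq m_i\text{ for some }i\in C\}.
$$
If $a\in\mathcal D$ and $\delta_a>c$, the indices $i$ with $m_i\succeq a$ form a nonempty clique of $\Gamma_c^+$. Thus the positive fragments of rank $c$ partition $\{a\in\mathcal D:\delta_a>c\}$ into nonempty sets, each closed upwards in $\mathcal D$.

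A *negative fragment* is a pair $(c,C)$ with $C$ a component of $\Gamma_c^-$. It contains the levels
$$
\{b\in\mathcal U:\ 1-\delta_b>c,\ b\succeq n_i\text{ for some }i\in C\}.
$$
In the same way, those of rank $c$ partition $\{b\in\mathcal U:1-\delta_b>c\}$ into nonempty sets, each closed downwards in $\mathcal U$.

The graphs change at only finitely many $c$, so the space $\mathcal F=\mathcal F^+\sqcup\mathcal F^-$ of fragments is a finite disjoint union of intervals. Let $\mu$ be Lebesgue measure on it.

Each $r_i^+$ is nonincreasing, each $r_i^-$ is nondecreasing, and all are right-continuous. We can therefore define $h(x)\in[-\infty,\infty]$ for $x=(c,C)$ by
$$
h(x)\le w\iff
\begin{cases}\max_{i\in C}r_i^+(w)\le c,& x\in\mathcal F^+,\\ \max_{i\in C}r_i^-(w)\ge c,& x\in\mathcal F^-.\end{cases} \tag{S3}
$$
For fixed $w$, strict and weak inequalities here differ at only finitely many $c$. Lemma 2(ii) thus gives
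$$
\mu(\mathcal F^+\cap\{h\le t\})=H^+(t),\qquad \mu(\mathcal F^-\cap\{h>s\})=H^-(s). \tag{S4}
$$

*Step 2: an initial allocation.* Put $\ell=\lambda_0(\mathbb R)$. Set aside a subpopulation of mass $\ell$ with $G=g$ and with $V$ distributed according to $\lambda_0$. Let $\eta=\nu-\lambda_0$. Index the remaining individuals by $z\in J=(0,1-\ell)$, with Lebesgue measure, and give individual $z$ the value
$$
V=v(z)=\inf\{w:\eta(w,\infty)\le z\}.
$$
Then $v(z)\le w$ if and only if $\eta(w,\infty)\le z$, and $V$ has law $\nu$ in the whole population.

Give each positive fragment of rank $c$ to the individual $z=c$. Give each negative fragment of rank $c$ to $z=1-\ell-c$. We call this individual the fragment's *owner*. By (2), $\delta_{m_i}\le1-\ell$ and $1-\delta_{n_i}\le1-\ell$, so every owner lies in $J$.

Every fragment accepts its owner's value. Indeed, (3) for $\lambda_0$ gives
$$
r_i^+(w)\le\eta(w,\infty),\qquad r_i^-(w)\le\eta(-\infty,w].
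$$
For a positive fragment, take $w=v(c)$. Then $r_i^+(w)\le c$ for all $i$, so $h(x)\le v(c)$. For a negative fragment, $h(x)\ge0$ because $r_i^-$ vanishes at negative arguments. If $h(x)$ is finite, take $w=h(x)$. Then $c\le\eta(-\infty,w]$, so $\eta(w,\infty)\le1-\ell-c$ and $v(1-\ell-c)\le h(x)$.

Fragments determine an individual's class as follows. Start from $g$, set $Y_a=1$ at the levels in the positive fragments held, and set $Y_b=0$ at the levels in the negative fragments held. The result equals $g$ only if no fragment is held.

Any collection of fragments with a common owner $z$ gives a monotone class. By the closure properties in Step 1, monotonicity could fail only through a pair $a\preceq b$, with $a$ in a positive fragment and $b$ in a negative one. Such a pair would have $\delta_a>z$ and $1-\delta_b>1-\ell-z$. Then $\delta_b-\delta_a<\ell$, contrary to (2).

*Step 3: redistribution.* By (4) for $\lambda_1$ and (S4), Lemma 3 applies with $\zeta=\nu-\lambda_1$ and $\epsilon=0$. Since $\zeta\le\eta$, we can lift the resulting measure to $J\times\mathcal F$ by the conditional law of $z$ given $v(z)$. This gives a measure $\kappa$ with three properties:

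- it is concentrated on pairs $(z,x)$ such that $x$ accepts $v(z)$;
- its first marginal is $\omega(z)\,dz$, where $\omega(z)=(d\zeta/d\eta)\{v(z)\}\le1$;
- its second marginal is at most $\mu$.

We use $\kappa$ to supply individuals who hold nothing. Moving a fragment may leave its owner with nothing in turn, so supply and demand must be balanced by a fixed point.

For measurable $\varphi:J\to[0,1]$, let $p_\varphi:\mathcal F\to[0,1]$ be the density, with respect to $\mu$, of the second marginal of $\varphi(z)\kappa(dz,dx)$. Define, for almost every $z$,
$$
\Psi(\varphi)(z)=\prod_{x\text{ owned by }z}p_\varphi(x),
$$
where an empty product equals one. The map $\Psi$ is increasing. It preserves increasing limits, by monotone convergence and because the products are finite. Hence the iterates $\Psi^j(0)$ increase to a function $\varphi$ with $\Psi(\varphi)=\varphi$.

Now let individual $z$ give up each owned fragment $x$ independently with probability $p_\varphi(x)$. The probability that none remains is $\varphi(z)$. In that event, with probability $\omega(z)$ the individual receives one fragment drawn from $\kappa(\cdot\mid z)$, and otherwise receives none.

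The retained fragments have mean measure $(1-p_\varphi)\mu$, and the received fragments have mean measure $p_\varphi\mu$. The fragments held in the new population therefore have mean measure exactly $\mu$. Each accepts the value of its holder. Each individual holds either a subset of the fragments originally owned or a single received fragment, so every class is monotone by Step 2.

*Step 4: verification.* The individuals in $J$ who hold nothing have measure $\varphi(z)\{1-\omega(z)\}\,dz$. Its image under $v$ is at most $\eta-\zeta=\lambda_1-\lambda_0$. Thus $\lambda_0\le\lambda_g\le\lambda_1$.

Let $a\in\mathcal D$. Exactly one fragment of each rank $c<\delta_a$ contains $a$, and nobody holds two fragments containing $a$. Hence $\operatorname{pr}(Y_a=1)=\delta_a$. Suppose also that $a\preceq o$ and $c<S_a(w)$. The fragment $(c,C)$ containing $a$ has an index $i\in C$ with $r_i^+(w)\ge S_a(w)>c$. By (S3) it has $h>w$, so its holder has $V>w$. This proves (S1) for $a$.

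For $b\in\mathcal U$, the same count gives $\operatorname{pr}(Y_b=0)=1-\delta_b$. Suppose also that $b\preceq o$ and $c<\nu(-\infty,w]-F_b(w)$. The right side is at most $1-\delta_b$, by (S2) in any compatible population. So some fragment $(c,C)$ contains $b$, and it has an index $i\in C$ with $r_i^-(w)\ge c$. By (S3) it has $h\le w$, so its holder has $V\le w$. This proves the last line of (S2) for $b$.

Lemma 1 now shows that $\lambda_g$ is attainable. $\square$

### S3 The proof of Corollary 1

For an attainable $\lambda$, (4) gives $(\nu-\lambda)(I\cap(s,t])\le H^+(t)+H^-(s)$, so $\lambda(I)\ge L_g(I)$. Splitting $I$ at $s$ and $t$ and using (2) and (3) gives $\lambda(I)\le U_g(I)$. The attainable measures form a convex set, so it remains to attain both ends.

For the lower end, apply Lemma 3 to the fragments of Step 1, with $\zeta$ the restriction of $\nu$ to $I$ and $\epsilon=L_g(I)$. Let $\zeta'$ be the first marginal of the resulting measure. A value in $(s,t]$ is accepted only by positive fragments with $h\le t$ and negative fragments with $h>s$. By (S4), $\zeta'(s,t]\le H^+(t)+H^-(s)$. Thus $\lambda_1=\nu-\zeta'$ satisfies (4), and $\lambda_1(I)\le L_g(I)$. Theorem 1 with $\lambda_0=0$ gives an attainable $\lambda$ with $\lambda(I)\le L_g(I)$.

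For the upper end, write $U=U_g(I)$ and define
$$
\Lambda(w)=\inf_{s\le w}\{P(s)+\nu(I\cap(s,w])\}.
$$
Since $P$ is nondecreasing, $0\le\Lambda(w')-\Lambda(w)\le\nu(I\cap(w,w'])$ for $w<w'$. Also $\Lambda(w)=0$ for $w<0$. Hence $\min(\Lambda,U)$ is the distribution function of a measure $\lambda_0\le\nu$ concentrated on $I$.

By the definition of $U$, we have $\Lambda(t)+Q(t)\ge U$ for all $t$. Since $Q(t)\to0$ as $t\to\infty$, the measure $\lambda_0$ has mass $U\le u_g$. The same inequality and $Q\ge0$ give $\lambda_0(t,\infty)\le Q(t)$, while $\Lambda\le P$ gives the other half of (3). Theorem 1 with $\lambda_1=\nu$ gives an attainable $\lambda$ with $\lambda(I)\ge U$. $\square$

### S4 The proof of Corollary 2

Adjoin to $\mathcal A$ an artificial level $o$, incomparable with all others, at which $Y_o=0$ for everyone. Extend $g$ by $g_o=0$. Assumption 3 is then vacuous and $V=0$. All root weights vanish, and the new vertex has weight zero, so $H^+=\tau^+$ and $H^-=\tau^-$. The number $u_g$ is unchanged. Condition (3) follows from $\lambda\le\nu$, and (4) reduces to $\pi_g\ge1-\tau^+-\tau^-$. Apply Theorem 1. $\square$

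### S5 The proof of Theorem 2

Partition $\mathcal A$ into blocks according to the coordinates outside $B_+$. Levels in different blocks are incomparable. For each level $b$ in the theorem, let $\mathcal A_b$ be the union of the block of $b$ and the blocks of $b-i$ for $i\in B\setminus B_+$. Distinct levels $b$ differ outside $B$, so these sets are disjoint.

Every level of $\mathcal A_b$ other than $b$ lies below some $b-i$ with $i\in B$. On $\mathcal A_b$, the event $\mathcal I_b$ is therefore the single class with $\mathcal U=\{b\}$. The maximal elements of $\mathcal D$ are the levels $b-i$. The edge weight $e_{ij}$ equals $\delta_{b-ij}$ if $i,j\in B_+$, and equals zero otherwise. Also $\tau^-=1-\delta_b$. Hence $1-\tau^+-\tau^-=\Delta_b$.

By Corollary 2 on $\mathcal A_b$, the bound $\max(0,\Delta_b)$ is valid and is attained by some law of the potential outcomes indexed by $\mathcal A_b$. Take the product of these laws over $b$, together with any compatible law on the remaining blocks. No assumption links different blocks, so the product is compatible and attains all the bounds. If every $\Delta_b\le0$, deleting a null set leaves a population in which every $\mathcal I_b$ is empty. $\square$

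### S6 The proof of Theorem 3

Here $P=F_{\mathbf 1}$. Given $\lambda\le\nu$, the first half of (3) therefore says only that $\lambda(\{0\})=0$, so we may write $d\lambda=\theta\,d\nu$ on $(0,\infty)$. The second half of (3), for $w\ge0$, is the second inequality in (5). Its case $w=0$ implies both (2) and the cases $w<0$.

Table 1 gives $H^-(s)=0$ for $s\ge0$, and $H^-(s)=1-\delta_{\mathbf 1}=\nu(\{0\})$ for $s<0$. Thus (4) reduces to its case $s=0$, which is the first inequality in (5). Theorem 1 proves the first assertion.

Now impose the stronger ordering. It implies Assumption 3, so (5) remains necessary. It also implies $S_a\le S_b$ for $a\preceq b$. In the population built in Section S2, suppose an individual holds a positive fragment $x$ of rank $c$ that contains $a$. Instead of drawing $W_a$ as in Lemma 1, set
$$
W_a=\inf\{w:S_a(w)\le c\}.
$$
The ranks of the held fragments containing $a$ have Lebesgue measure on $(0,\delta_a)$, so $W_a$ has the observed law. If $a\preceq b\ne\mathbf 1$, then $b$ lies in the same fragment, and $W_a\le W_b$. By (S3), $W_a\le h(x)\le V=W_{\mathbf 1}$. The population therefore satisfies the stronger ordering.

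Finally, take $I=\mathbb R$ in Corollary 1. Since $P(s)+\nu(s,t]+Q(t)\ge\delta_{\mathbf 1}-\max_{a\ne\mathbf 1}\delta_a=u_g$, the upper bound is $u_g$. The lower bound is the positive part of $\sup_{w\ge0}\{F_{\mathbf 1}(w)-H^+(w)\}$.

For $K=2$, there are three trees on $\{0,1,2\}$. A tree containing the edge $\{1,2\}$ contributes
$$
\delta_{11}-\delta_{10}-\delta_{01}+\delta_{00}-\{S_{11}(w)-r_i^+(w)\}.
$$
The term in braces is nonnegative and tends to zero as $w\to\infty$. This gives the first term of (6).

The remaining tree has weight $r_1^+(w)+r_2^+(w)\ge S_{01}(w)+S_{10}(w)$. If equality holds, it contributes $F_{11}(w)-F_{10}(w)-F_{01}(w)$. Otherwise one root weight equals $S_{00}(w)\le\delta_{00}$, and a tree containing $\{1,2\}$ is at least as heavy. The second term of (6) is nonnegative, as $w=0$ shows, so (6) follows. $\square$
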